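# A Short Proof of Bouligand Differentiability for Optimal Control Problems with Mixed Control-State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Griesse and Wachsmuth on parametric semilinear elliptic control problems with mixed control-state constraints is given a short proof. The data are Lipschitz and Bouligand differentiable (B-differentiable) in the parameter. Separation of the active sets, invertibility of a linearized operator and a second-order condition are assumed at a reference solution. Local existence and uniqueness, Lipschitz stability in $L^\infty$, B-differentiability in $L^q$ for $q<\infty$, and the $L^\infty$ error estimate for the adjoint update then follow from one application of Banach's fixed point theorem. Local optimality of the perturbed solutions is proved directly.

*Key words and phrases.* Optimal control, mixed constraints, Bouligand derivative, contraction principle.

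## 1 Introduction

This paper is about the dependence on $\theta$ of local solutions of the problem

$$
\begin{aligned}
&\text{Minimize}\quad J(y,u,\theta):=\frac12\|y-y_d(\theta)\|_{L^2(\Omega)}^2+\frac{\gamma(\theta)}2\|u-u_d(\theta)\|_{L^2(\Omega)}^2\\
&\text{s.t.}\quad -\Delta y+d(y,\theta)=u+f(\theta)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\
&\text{and}\quad u+b_i(\theta)\,y-c_i(\theta)\ge0\ \text{ in }\Omega,\quad i=1,\dots,s.
\end{aligned}
\tag{$\mathbf P(\theta)$}
$$

Let the data be Lipschitz and B-differentiable in $\theta$. Let $(y_0,u_0)$ be a local solution for $\theta=\theta_0$ at which a separation condition, a regularity condition and a second-order condition hold, see (H1)–(H5) below. We give a new proof of the following results of Griesse and Wachsmuth [8, Theorems 4.2, 4.3, 5.2].

1. For $\theta$ near $\theta_0$, $(\mathbf P(\theta))$ has a locally unique local solution with unique multipliers. Control and multipliers are Lipschitz in $\theta$ with values in $L^\infty$, and B-differentiable at $\theta_0$ with values in $L^q$, $q<\infty$ (Theorems 4.2 and 4.3).
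2. The adjoint update approximates control and multipliers with an error $o(\|\theta-\theta_0\|)$ in $L^\infty$ (Theorem 5.1).

We first relate the argument to earlier work. The proof in [8] is of the type used by Malanowski [11] for control constraints. It writes the optimality system as a generalized equation and proves strong regularity by means of two auxiliary quadratic problems and the $L^\infty$ stability analysis of [1]. It then differentiates the solution of the linearized inclusion using a third quadratic problem, and applies Dontchev's implicit function theorem [5]. Existence of multipliers, sufficiency of the second-order condition and its stability are taken from other papers.

Later approaches have different aims. Christof and G. Wachsmuth [4] obtain directional derivatives by elementary means once a Lipschitz estimate is available. G. Wachsmuth [17] uses a contraction to obtain solutions and directional derivatives for locally strongly monotone inclusions in Hilbert space. Qui and D. Wachsmuth [14] characterize Lipschitz stability in $L^2$ for control constraints.

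Our proof rests on one observation. When $\max\{0,\cdot\}$ is expanded about a fixed function, the remainder is known to be of higher order from $L^\infty$ to $L^q$ [12, 7]. In fact it has a *small Lipschitz constant* (Lemma 3.1). The optimality system is therefore a small Lipschitz perturbation of the system for its own derivative. That system is a coercive variational inequality, and its solution operator turns the optimality system into a contraction. No other auxiliary problem has to be analyzed, and stability and differentiability come from the same estimate.

Several ingredients are borrowed. In Robinson's terminology, Lemma 3.1 provides a strong B-derivative, and our fixed point argument is the one behind his implicit function theorem [16]. We carry it out in full. The thin sets in Lemma 3.1 are familiar from semismooth Newton methods [9]. The variable $\phi$ comes from [7, 8], and the substitution $v=u+by$ from [13, 8]. The proof of local optimality is a parametric version of a standard contradiction argument, see [2, 3].

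Section 2 turns the optimality conditions into a nonsmooth equation, and Section 3 inverts its derivative. Section 4 contains the main theorems. The update estimates are deduced in Section 5.

**Definition 1.1.** *A map $\psi$ between normed spaces is B-differentiable at $\theta_0$ if $\psi(\theta)=\psi(\theta_0)+\psi'(\theta_0)(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ with a positively homogeneous map $\psi'(\theta_0)$.*

The B-derivative is unique, and the usual sum, product and quotient rules hold for Lipschitz maps. We write $L^q=L^q(\Omega)$ with norm $\|\cdot\|_q$, $(\cdot,\cdot)$ for the scalar product of $L^2$, and $h^+=\max\{0,h\}$. Open balls are denoted by $B_r(\cdot)$, and $C$ is a generic constant. Pointwise relations hold almost everywhere.

**Standing Assumptions.** The domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded with $C^{1,1}$ boundary $\Gamma$. The parameter lies in a ball $B_\rho(\theta_0)$ of a normed space $\Theta$.

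- **(H1)** The maps $y_d,f$ (into $L^2$), $u_d,b_i,c_i$ (into $L^\infty$) and $\gamma$ (into $(0,\infty)$) are Lipschitz on $B_\rho(\theta_0)$ and B-differentiable at $\theta_0$.
- **(H2)** The function $d$ depends measurably on $\xi\in\Omega$ and is $C^2$ in $y$, with $d_y\ge0$. For each $m>0$, the functions $d,d_y,d_{yy}$ are bounded and Lipschitz in $(y,\theta)\in[-m,m]\times B_\rho(\theta_0)$, uniformly in $\xi$. For $y\in L^\infty$, the maps $d(y,\cdot)$ and $d_y(y,\cdot)$ into $L^\infty$ are B-differentiable at $\theta_0$.

These are (A1)–(A6) of [8]. Lipschitz continuity of $f$ is not listed there, but it is used in [8, Lemma 4.1]. It is also necessary near $\theta_0$, since $f=-\Delta y+d(y,\theta)-u$ is Lipschitz whenever the solution is.

**Preliminary results.** Let $Y=H^2(\Omega)\cap H_0^1(\Omega)$, which is compactly embedded in $L^\infty$. By (H2) and Taylor's formula, $d(\cdot,\theta)$ and $d_y(\cdot,\theta)$ are Fréchet differentiable in $L^\infty$, with derivatives Lipschitz in $(y,\theta)$ on bounded sets. Besides the contraction principle and the classical implicit function theorem, we use two textbook results.

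- **(P1)** For $0\le a\in L^\infty$, the operator $-\Delta+a:Y\to L^2$ is an isomorphism whose inverse preserves nonnegativity [6, Theorems 8.1, 9.15].
- **(P2)** Let $K$ be a nonempty closed convex subset of a Hilbert space $V$, and let $a$ be a bounded coercive bilinear form on $V$. For each $\ell\in V^*$ there is exactly one $v\in K$ with $a(v,\tilde v-v)\ge\ell(\tilde v-v)$ for all $\tilde v\in K$, and $\ell\mapsto v$ is Lipschitz [10, Theorem II.2.1].

## 2 Optimality Conditions and Nonsmooth Equation

Let $(y_0,u_0)\in Y\times L^2$ be a local solution of $(\mathbf P(\theta_0))$. Here it suffices that it is optimal with respect to perturbations which are small in $Y\times L^\infty$.

- **(H3)** For some $\sigma>0$, the sets $S_i=\{0\le u_0+b_i(\theta_0)y_0-c_i(\theta_0)\le\sigma\}$, $i=1,\dots,s$, are pairwise disjoint.

Put $S=\bigcup_iS_i$, $b=\sum_i\chi_{S_i}b_i$, $c=\sum_i\chi_{S_i}c_i$, $b_0=b(\theta_0)$ and $\gamma_0=\gamma(\theta_0)$. Further, let
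$$A(y,\theta)=-\Delta+d_y(y,\theta),\qquad A=A(y_0,\theta_0).$$

- **(H4)** The operator $A+b_0:Y\to L^2$ is an isomorphism.

These are (A8) and (A9) of [8]. From now on, data without an argument are evaluated at $\theta$, and $g$ stands for $u+by-c$.

Let $U$ be the set of triples $(y,u,\theta)$ with $\|y-y_0\|_Y+\|u-u_0\|_\infty+\|\theta-\theta_0\|<\eta$. We fix $\eta>0$ so small that, on $U$, the operator $A(y,\theta)+b$ is an isomorphism and
$$u+b_iy-c_i\ge\sigma/2\quad\text{in }\Omega\setminus S_i,\quad i=1,\dots,s.\tag{2.1}$$

The optimality system of $(\mathbf P(\theta))$ consists of the state equation and the following conditions on $p\in Y$ and $\mu_i\in L^2$:
$$
\begin{gathered}
A(y,\theta)p+y-y_d=\sum_ib_i\mu_i,\qquad \gamma(u-u_d)-p=\sum_i\mu_i,\\
0\le\mu_i\perp u+b_iy-c_i\ge0\quad\text{in }\Omega .
\end{gathered}\tag{2.2}
$$
On $U$, (2.1) shows that outside $S_i$ the $i$-th constraint holds automatically and $\mu_i$ must vanish. With $\mu=\sum_i\mu_i$ and $\mu_i=\chi_{S_i}\mu$, the optimality system is thus equivalent on $U$ to

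$$A(y,\theta)p+y-y_d-b\mu=0,\tag{2.3a}$$
$$\gamma(u-u_d)-p-\mu=0,\tag{2.3b}$$
$$-\Delta y+d(y,\theta)-u-f=0,\tag{2.3c}$$
$$0\le\mu\perp g\ge0\ \text{ in }S,\qquad\mu=0\ \text{ in }\Omega\setminus S.\tag{2.3d}$$

This is the system [8, (2.3)] for $w=(y,u,p,\mu)$. As in [8], we put
$$W_q=Y\times L^q\times Y\times L^q,\qquad W=W_\infty,$$
and we let $F(w,\theta)$ consist of the left hand sides $F_1,F_2,F_3$ of (2.3a)–(2.3c) and of $F_4=\chi_Sg$.

Condition (2.3d) says that $\mu=(\chi_S(\mu-\gamma g))^+$. Given (2.3b), this becomes
$$\mu=\phi^+,\qquad\phi:=\chi_S\big[\gamma(c-by-u_d)-p\big].\tag{2.4}$$
In particular, every solution of (2.3) in $W_2$ belongs to $W$.

**Proposition 2.1.** *For $(y,u,\theta)\in U$, the only solution $(p,\mu)\in Y\times L^2$ of (2.3a), (2.3b) is*
$$p=(A(y,\theta)+b)^{-1}\big(y_d-y+\gamma b(u-u_d)\big),\qquad\mu=\gamma(u-u_d)-p.\tag{2.5}$$
*If $(y,u)$ is a local solution of $(\mathbf P(\theta))$, then (2.3d) holds as well.*

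*Proof.* Elimination of $\mu$ gives (2.5). Now let $(y,u)$ be a local solution, and let $v\in L^\infty$ satisfy $g+v\ge0$ in $S$. The implicit function theorem yields a $C^1$ curve $t\mapsto y^t\in Y$ through $y$ with
$$-\Delta y^t+d(y^t,\theta)+by^t=u+by+f+tv.$$
Its derivative $z$ at $t=0$ solves $(A(y,\theta)+b)z=v$.

The state $y^t$ belongs to the control $u^t=u+tv-b(y^t-y)$, and $u^t+by^t-c=g+tv$. By (2.1), the pair $(y^t,u^t)$ is feasible for small $t\ge0$. Using (2.5) and the symmetry of $A(y,\theta)+b$, we find
$$0\le\frac{\mathrm d}{\mathrm dt}J(y^t,u^t,\theta)\Big|_{t=0}=(y-y_d,z)+\gamma(u-u_d,v-bz)=(\mu,v).$$
We may take any $v\in L^\infty$ that is nonnegative in $S$. We may also take $v=-\chi_Sg$, which is bounded by the definitions of $S$ and $U$. These choices give (2.3d). □

Let $w_0=(y_0,u_0,p_0,\mu_0)\in W$ be the resulting solution of (2.3) at $\theta_0$, with associated functions $g_0$ and $\phi_0=\chi_S(\mu_0-\gamma_0g_0)$.

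We now use $x=(y,u,p,\phi)$ as the unknown. Let $L^\infty_S$ be the space of functions in $L^\infty$ which vanish outside $S$, and set
$$X=Y\times L^2\times Y\times L_S^\infty,\qquad Z=L^2\times L^2\times L^2\times L_S^\infty .$$
Define $G:X\times B_\rho(\theta_0)\to Z$ by
$$G(x,\theta)=\begin{pmatrix}A(y,\theta)p+y-y_d-b\phi^+\\ \gamma(u-u_d)-p-\phi^+\\ -\Delta y+d(y,\theta)-u-f\\ \phi-\chi_S[\gamma(c-by-u_d)-p]\end{pmatrix}.$$
Through (2.4), the solutions of (2.3) correspond one-to-one to the zeros of $G(\cdot,\theta)$. We write $x_0=(y_0,u_0,p_0,\phi_0)$. The spaces are chosen so that $\phi$ is measured in $L^\infty$, whereas $\phi^+$ occurs only in rows measured in $L^2$.

## 3 Properties of the Linearized Optimality System

The constraint is strongly active on $S^+=\{\phi_0>0\}=\{\mu_0>0\}$ and weakly active on $S^0=S\cap\{\phi_0=0\}$. Define
$$\Pi h=h\ \text{ in }S^+,\qquad\Pi h=h^+\ \text{ in }S^0,\qquad\Pi h=0\ \text{ elsewhere}.$$

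**Lemma 3.1.** *For $h\in L_S^\infty$ let $e(h)=(\phi_0+h)^+-\phi_0^+-\Pi h$, and let $E_r=\{0<|\phi_0|\le r\}$. Then $|E_r|\to0$ as $r\to0$, and for $1\le q<\infty$,*
$$\|e(h)-e(\tilde h)\|_q\le2|E_r|^{1/q}\,\|h-\tilde h\|_\infty\qquad\text{whenever }\|h\|_\infty,\|\tilde h\|_\infty\le r.$$

*Proof.* The sets $E_r$ decrease to the empty set. Where $\phi_0=0$, we have $e(h)=0$ by definition. Where $|\phi_0|>r$, the sum $\phi_0+h$ has the sign of $\phi_0$, and again $e(h)=0$. The same holds for $\tilde h$. On $E_r$, we have $|e(h)-e(\tilde h)|\le2|h-\tilde h|$. □

Our last assumption is the second-order condition. Let $k=1+d_{yy}(y_0,\theta_0)\,p_0\in L^\infty$.

- **(H5)** There is $\alpha>0$ such that $(ky,y)+\gamma_0\|u\|_2^2\ge\alpha\|u\|_2^2$ for all $(y,u)\in Y\times L^2$ with $Ay=u$ in $\Omega$ and $u+b_0y=0$ in $S^+$.

Assumption (A10) of [8] requires this inequality on the larger subspace where $u+b_0y$ vanishes only on $\{\mu_0>\tau\}$, for some $\tau>0$. It therefore implies (H5). We assume (H1)–(H5) for the rest of the paper.

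The derivative will be characterized by the following system, which is [8, (3.4)]:

$$Ap+ky-b_0\mu=\delta_1,\tag{3.1a}$$
$$\gamma_0u-p-\mu=\delta_2,\tag{3.1b}$$
$$Ay-u=\delta_3,\tag{3.1c}$$
$$\mu=\Pi\big(\mu-\gamma_0(u+b_0y-\delta_4)\big).\tag{3.1d}$$

**Proposition 3.2.** *For every $\delta\in(L^2)^4$, system (3.1) has exactly one solution $w\in W_2$, and the map $\delta\mapsto w$ is Lipschitz.*

*Proof.* With $v=u+b_0y-\delta_4$, equations (3.1a)–(3.1c) are equivalent to
$$
\begin{aligned}
(A+b_0)y&=v+\delta_3+\delta_4,& u&=v-b_0y+\delta_4,\\
(A+b_0)p&=\delta_1-ky+b_0(\gamma_0u-\delta_2),&\mu&=\gamma_0u-p-\delta_2 .
\end{aligned}
$$
By (H4), these equations define $w\in W_2$ as a bounded linear function of $(v,\delta)\in(L^2)^5$. In particular, $\mu=Mv+T\delta$ with bounded linear operators $M$ and $T$.

The remaining condition (3.1d) says that $v=0$ in $S^+$, that $0\le\mu\perp v\ge0$ in $S^0$, and that $\mu=0$ outside $S^+\cup S^0$. Setting
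$$V=\{v\in L^2:v=0\text{ in }S^+\},\qquad K=\{v\in V:v\ge0\text{ in }S^0\},$$
we can write it as
$$v\in K,\qquad(Mv+T\delta,\tilde v-v)\ge0\quad\text{for all }\tilde v\in K.$$

By (P2), it suffices to show that $M$ is coercive on $V$. For $v\in V$ and $\delta=0$, equations (3.1a)–(3.1c) and (H5) give
$$(Mv,v)=(\mu,u)+(b_0\mu,y)=(\gamma_0u-p,u)+(Ap+ky,y)=\gamma_0\|u\|_2^2+(ky,y)\ge\alpha\|u\|_2^2 .$$
Finally, $\|v\|_2=\|u+b_0A^{-1}u\|_2\le C\|u\|_2$ by (P1). □

Formal differentiation of $G$ at $(x_0,\theta_0)$ with respect to $x$ leads to the positively homogeneous map $H:X\to Z$,
$$H(x)=\begin{pmatrix}Ap+ky-b_0\Pi\phi\\ \gamma_0u-p-\Pi\phi\\ Ay-u\\ \phi+\chi_S(\gamma_0b_0y+p)\end{pmatrix}.$$

**Corollary 3.3.** *The map $H$ is bijective, and $H^{-1}$ is positively homogeneous and Lipschitz with some constant $L$. If $H(x)=\zeta$, then $(y,u,p,\Pi\phi)$ solves (3.1) with $\delta=(\zeta_1,\zeta_2,\zeta_3,(\zeta_2+\zeta_4)/\gamma_0)$.*

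*Proof.* The last row of $H(x)=\zeta$ reads $\phi=\zeta_4-\chi_S(\gamma_0b_0y+p)$. For this $\phi$ and the stated $\delta$, equation (3.1b) shows that the argument of $\Pi$ in (3.1d) equals $\phi$ in $S$. So (3.1d) becomes $\mu=\Pi\phi$, and $H(x)=\zeta$ is equivalent to (3.1) together with the formula for $\phi$. The claim follows from Proposition 3.2 and $Y\hookrightarrow L^\infty$. □

## 4 Properties of the Nonlinear Optimality System

We compare $G$ and $H$ through the remainder $\mathcal R(x,\theta)=G(x,\theta)-H(x-x_0)$.

**Lemma 4.1.** *The map $G(x_0,\cdot)$ is B-differentiable at $\theta_0$. There are a constant $C_G>0$ and a function $\omega$ with $\omega(r)\to0$ as $r\to0$ such that*
$$\|G(x,\theta)-G(x,\tilde\theta)\|_Z\le C_G\|\theta-\tilde\theta\|,\tag{4.1}$$
$$\|\mathcal R(x,\theta)-\mathcal R(\tilde x,\theta)\|_Z\le\omega(r)\|x-\tilde x\|_X\tag{4.2}$$
*hold for all small $r>0$, all $x,\tilde x\in\overline{B_r(x_0)}$ and all $\theta,\tilde\theta\in B_r(\theta_0)$.*

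*Proof.* The first claim and (4.1) follow term by term from (H1) and (H2).

For (4.2), first leave out the terms containing $\phi^+$ in $G$ and those containing $\Pi$ in $H$. What remains of $G$ is Fréchet differentiable in $x$, with a derivative that is Lipschitz in $(x,\theta)$ near $(x_0,\theta_0)$. What remains of $H$ is this derivative at $(x_0,\theta_0)$. By the mean value inequality, this part of $\mathcal R(\cdot,\theta)$ has Lipschitz constant at most $Cr$.

With $h=\phi-\phi_0$, the omitted terms contribute
$$-(b-b_0)\phi^+-b_0\big(\phi_0^++e(h)\big)\qquad\text{and}\qquad-\big(\phi_0^++e(h)\big)$$
to the first and second row of $\mathcal R$. These rows are measured in $L^2$, and $\|b-b_0\|_\infty\le Cr$. Lemma 3.1 thus gives (4.2) with $\omega(r)=C(r+|E_r|^{1/2})$. □

**Theorem 4.2.** *Under (H1)–(H5), there are $\rho_1\in(0,\rho]$ and $R>0$ with the following properties.*

*(i) For each $\theta\in B_{\rho_1}(\theta_0)$, system (2.3) has exactly one solution $w[\theta]$ with $\|w[\theta]-w_0\|_W<R$.*

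*(ii) The map $\theta\mapsto w[\theta]\in W$ is Lipschitz on $B_{\rho_1}(\theta_0)$.*

*(iii) It is B-differentiable at $\theta_0$ with values in $W_q$ for every $q\in[1,\infty)$. The derivative $w'[\theta_0]\,\delta\theta$ is the unique solution of (3.1) for $\delta=-F_\theta(w_0,\theta_0)\,\delta\theta$.*

*(iv) The function $\phi[\theta]$ given by (2.4) is B-differentiable at $\theta_0$ with values in $L^\infty$.*

*Proof.* *Step 1: Existence, uniqueness and stability.* The equation $G(x,\theta)=0$ is equivalent to
$$x=\Phi_\theta(x):=x_0+H^{-1}\big(-\mathcal R(x,\theta)\big).$$
Fix a small $r>0$ with $L\omega(r)\le1/2$. By Lemma 4.1,
$$\|\Phi_\theta(x)-\Phi_{\tilde\theta}(\tilde x)\|_X\le\tfrac12\|x-\tilde x\|_X+LC_G\|\theta-\tilde\theta\|$$
for $x,\tilde x\in\overline{B_r(x_0)}$ and $\theta,\tilde\theta\in B_r(\theta_0)$. Moreover, $\Phi_{\theta_0}(x_0)=x_0$. Hence $\Phi_\theta$ is a contraction of $\overline{B_r(x_0)}$ into itself whenever $\|\theta-\theta_0\|<\rho_1:=\min\{r,r/(2LC_G)\}$. Its unique fixed point $x[\theta]$ satisfies
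$$\|x[\theta]-x[\tilde\theta]\|_X\le2LC_G\|\theta-\tilde\theta\|.$$
We reduce $\rho_1$ so that $\gamma\ge\gamma_0/2$. Then the formulas
$$\mu[\theta]=\phi[\theta]^+,\qquad u[\theta]=u_d+\gamma^{-1}\big(p[\theta]+\mu[\theta]\big)\tag{4.3}$$
show that the corresponding solution $w[\theta]$ of (2.3) is Lipschitz in $W$.

Conversely, if $R$ and $\rho_1$ are small, (2.4) associates to every solution with $\|w-w_0\|_W<R$ a zero of $G(\cdot,\theta)$ in $\overline{B_r(x_0)}$. This zero must be $x[\theta]$. Reducing $\rho_1$ once more so that $\|w[\theta]-w_0\|_W<R$, we obtain (i) and (ii).

*Step 2: Differentiability.* Put
$$t=\|\theta-\theta_0\|,\qquad\zeta=-G_\theta(x_0,\theta_0)(\theta-\theta_0),\qquad x'=(y',u',p',\phi')=H^{-1}(\zeta).$$
Then $x'$ is positively homogeneous in $\theta-\theta_0$, and $\mathcal R(x_0,\theta)=G(x_0,\theta)=-\zeta+o(t)$. The fixed point equation, (4.2) and Step 1 yield
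$$\|x[\theta]-x_0-x'\|_X\le L\,\|\mathcal R(x[\theta],\theta)-\mathcal R(x_0,\theta)\|_Z+o(t)\le C\,\omega(Ct)\,t+o(t)=o(t).$$
This proves (iv), and the differentiability of $y$ and $p$ in $Y$.

With $h=\phi[\theta]-\phi_0$, Lemma 3.1 and (iv) give
$$\mu[\theta]-\mu_0-\Pi\phi'=e(h)+(\Pi h-\Pi\phi')=o(t)\quad\text{in }L^q,\ q<\infty .$$
By (4.3), $u[\cdot]$ is B-differentiable in $L^q$ as well. Its derivative is $u'$ by uniqueness.

It remains to identify $(y',u',p',\Pi\phi')$. Let $\delta=-F_\theta(w_0,\theta_0)(\theta-\theta_0)$. Since $\phi_0^+=\mu_0$, we have $\zeta_j=\delta_j$ for $j=1,2,3$. On $S^+\cup S^0$ we have $\phi_0=\phi_0^+$ and $g_0=0$, so there
$$G_2(x_0,\theta)+G_4(x_0,\theta)=\gamma(\theta)F_4(w_0,\theta),\qquad F_4(w_0,\theta_0)=0 .$$
Differentiation gives $\zeta_2+\zeta_4=\gamma_0\delta_4$ on $S^+\cup S^0$. System (3.1) involves $\delta_4$ only on this set, so Corollary 3.3 completes the proof of (iii). □

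We now return to the original problem.

**Theorem 4.3.** *Assume (H1)–(H5) and let $\kappa=\min\{\alpha,\gamma_0\}$. There are $\rho_2\in(0,\rho_1]$ and $\varepsilon>0$ such that the following holds for all $\theta\in B_{\rho_2}(\theta_0)$.*

*(i) The pair $(y[\theta],u[\theta])$ is feasible for $(\mathbf P(\theta))$. Its unique adjoint state and multipliers are $p[\theta]$ and $\chi_{S_i}\mu[\theta]$, $i=1,\dots,s$.*

*(ii) It is a strict local solution: every feasible pair $(y,u)$ with $\|u-u[\theta]\|_2\le\varepsilon$ satisfies*
$$J(y,u,\theta)\ge J(y[\theta],u[\theta],\theta)+\frac\kappa4\,\|u-u[\theta]\|_2^2 .$$

*(iii) It is the only local solution with $\|y-y_0\|_Y+\|u-u_0\|_\infty<\varepsilon$.*

*Proof.* By Theorem 4.2 (ii), $(y[\theta],u[\theta],\theta)\in U$ for small $\rho_2$. So (i) follows from the equivalence of the optimality system with (2.3) on $U$, and from Proposition 2.1.

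Suppose that (ii) fails for every choice of $\rho_2$ and $\varepsilon$. Then there are $\theta_n\to\theta_0$, with $w[\theta_n]=(y_n,u_n,p_n,\mu_n)$, and pairs $(y_n+t_nz_n,\,u_n+t_nh_n)$ feasible for $(\mathbf P(\theta_n))$, such that $\|h_n\|_2=1$, $0<t_n\to0$ and
$$D_n:=J(y_n+t_nz_n,u_n+t_nh_n,\theta_n)-J(y_n,u_n,\theta_n)<\kappa t_n^2/4 .$$
Subtracting the state equations gives
$$-\Delta z_n+a_nz_n=h_n,\qquad a_n=\int_0^1d_y(y_n+\lambda t_nz_n,\theta_n)\,\mathrm d\lambda\ge0 .$$
By (P1), $|z_n|\le(-\Delta)^{-1}|h_n|$, so $z_n$ is bounded in $L^\infty$. Consequently $a_n\to d_y(y_0,\theta_0)$ in $L^\infty$, and $z_n$ is bounded in $Y$. Along a subsequence, $h_n\rightharpoonup h$ in $L^2$, and $z_n\to z$ weakly in $Y$ and strongly in $L^\infty$. The limits satisfy $Az=h$ and $\|h\|_2\le1$.

Put $v_n=h_n+b(\theta_n)z_n$. Testing (2.3a) with $z_n$ and (2.3b) with $h_n$, we obtain
$$(y_n-y_d(\theta_n),z_n)+\gamma(\theta_n)(u_n-u_d(\theta_n),h_n)=(\mu_n,v_n)+\big(p_n,(a_n-d_y(y_n,\theta_n))z_n\big).$$
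Since $J$ is quadratic, Taylor's formula for $d$ now gives the identity
$$\frac{D_n}{t_n^2}=\frac{(\mu_n,v_n)}{t_n}+\frac12\big[(k_nz_n,z_n)+\gamma(\theta_n)\big],$$
where
$$k_n=1+2p_n\int_0^1(1-\lambda)\,d_{yy}(y_n+\lambda t_nz_n,\theta_n)\,\mathrm d\lambda\ \to\ k\quad\text{in }L^\infty .$$
Where $\mu_n>0$, the constraint is active at $(y_n,u_n)$, so feasibility forces $v_n\ge0$. Thus $(\mu_n,v_n)=\|\mu_nv_n\|_1$, and $D_n<\kappa t_n^2/4$ implies
$$\|\mu_nv_n\|_1\to0\qquad\text{and}\qquad(kz,z)+\gamma_0\le\kappa/2 .$$
We also have $\mu_nv_n\rightharpoonup\mu_0(h+b_0z)$ in $L^2$, so $h+b_0z=0$ in $S^+$. Now (H5) applies to $(z,h)$ and gives the contradiction
$$(kz,z)+\gamma_0\ge\alpha\|h\|_2^2+\gamma_0\big(1-\|h\|_2^2\big)\ge\kappa .$$

Finally, let $(y,u)$ be a local solution as in (iii). For small $\varepsilon$ and $\rho_2$, Proposition 2.1 extends it to a solution $w$ of (2.3), and (2.5) shows that $\|w-w_0\|_W<R$. Hence $w=w[\theta]$. Reducing $\rho_2$ once more ensures that $(y[\theta],u[\theta])$ itself lies in the neighborhood specified in (iii). □

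## 5 Adjoint Update Strategy and Error Estimates

A prime denotes the B-derivative at $\theta_0$ in the direction $\theta-\theta_0$. The Taylor updates are $\mathcal C_u=u_0+u'$ and $\mathcal C_\mu=\mu_0+\mu'$. The adjoint updates of [7, 8] are
$$\mathcal C_\mu^{\rm adj}=(\phi_0+\phi')^+,\qquad\mathcal C_u^{\rm adj}=u_d(\theta)+\gamma(\theta)^{-1}\big(p_0+p'+\mathcal C_\mu^{\rm adj}\big).$$

**Theorem 5.1.** *Under (H1)–(H5), as $\theta\to\theta_0$,*
$$
\begin{aligned}
\|\mathcal C_u-u[\theta]\|_q+\|\mathcal C_\mu-\mu[\theta]\|_q&=o(\|\theta-\theta_0\|)\quad\text{for }q\in[1,\infty),\\
\|\mathcal C_u^{\rm adj}-u[\theta]\|_q+\|\mathcal C_\mu^{\rm adj}-\mu[\theta]\|_q&=o(\|\theta-\theta_0\|)\quad\text{for }q\in[1,\infty].
\end{aligned}
$$

*Proof.* The first line restates Theorem 4.2 (iii). By (4.3), the errors in the second line are bounded pointwise by
$$C\big(|\phi[\theta]-\phi_0-\phi'|+|p[\theta]-p_0-p'|\big).$$
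This is $o(\|\theta-\theta_0\|)$ in $L^\infty$ by Theorem 4.2 (iii) and (iv). □

**Remark 5.2.** Differentiating (2.4), we find with $\delta=-F_\theta(w_0,\theta_0)(\theta-\theta_0)$ that
$$\phi'=\chi_S\big[\gamma_0(\delta_4-b_0y')-p'-\delta_2-\gamma'g_0\big].$$
The term $\gamma'g_0$ does not appear in [8, (5.7d)]. It vanishes on $S^+\cup S^0$ and has no influence on $w'$. Theorem 5.1 also remains true if it is dropped. Indeed, $\phi_0=-\gamma_0g_0$ in $S\setminus(S^+\cup S^0)$. In this set, either version of $\phi_0+\phi'$ can be positive only where $g_0\le C\|\theta-\theta_0\|$. The two updates therefore differ by $O(\|\theta-\theta_0\|^2)$ in $L^\infty$.

## 6 Concluding Remarks

The sensitivity theorem has been reduced to a pointwise estimate for $\max\{0,\cdot\}$, one coercive variational inequality and one contraction. The $L^\infty$ differentiability of $\phi$, on which the adjoint update depends, comes directly from the fixed point equation.

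The argument also gives slightly more than is stated in [8]. The Slater condition (A7) of [8], which serves there to obtain multipliers from [15], is not needed. The second-order condition enters only in the form (H5). The perturbed solutions satisfy a quadratic growth condition on $L^2$ balls, with constant and radius independent of $\theta$.
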